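\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Etr}{\mathcal E_{tr}}
\newcommand{\Eall}{\mathcal E_{all}}
\newcommand{\rme}{\mathrm e}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{Anchor-free FAIRM: fast rates and optimal diversity\\ for domain generalization in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best invariant predictor is a natural benchmark for prediction in unseen environments. For $p$ features, $N$ observations and an $s$-sparse benchmark, the FAIRM algorithm of Li and Zhang has a stated excess risk of order $s\log p/N+N^{-1/2}$, provided that an optimal invariant set has an anchor index. We show that averaging two invariant predictors removes the $N^{-1/2}$ term. The average attains the minimax rate $s\log(\rme p/s)/N$ in every well-conditioned environment, seen or unseen, and no anchor is needed. A semidefinite relaxation attains this rate in polynomial time once $N\gtrsim s^2\log p$, although the benchmark is NP-hard to compute. If test covariances may be singular and there are up to $m\ge2$ maximal invariant sets, the minimax rate is $s\log(\rme p/s)/N+\sqrt{\min(s,\log m)/N}$. We also weaken the diversity requirement to its optimal order, allowing as few as two observations per environment. Our lower bounds apply to all prediction rules.
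\end{abstract}

\section{Introduction}

A prediction rule is often trained on data from several populations and then used in a population from which nothing was observed. Associations that change between the training populations may change again at test time. This motivates comparing a rule with the best predictor that uses only associations shared by all populations.

\citet{LZ} formalize this benchmark under the name FAIRM and study it in high-dimensional linear models. Their method filters the features and then selects one invariant set. This paper asks how well one can compete with the same benchmark when the final selection is dropped. We find that both the slow term in their risk bound and their anchor assumption can then be avoided.

\subsection{Problem description}\label{sec-problem}

Let $\Eall$ be a collection of environments. In environment $e$, the features $x^e\in\R^p$ and the response $y^e\in\R$ have finite second moments, and we write
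\[
\Sigma^e=\E[x^e(x^e)^\top],\qquad M^e=\E[x^ey^e],\qquad R^e(f)=\E[\{y^e-f(x^e)\}^2].
\]
A vector $b$ is identified with the rule $x\mapsto x^\top b$. The training data are independent, with $n_e$ observations from each $e\in\Etr\subseteq\Eall$. Put $K=|\Etr|$, $N=\sum_en_e$ and $\alpha_e=n_e/N$. We do not assume that $\E[y^e\mid x^e]$ is linear.

A set $S\subseteq[p]$ is \emph{invariant} if $M^e_S$ and $\Sigma^e_{S,S}$ are the same for all $e\in\Eall$. Let $\mathcal S^*$ be the family of such sets. A vector $b$ is invariant if $\supp(b)\in\mathcal S^*$, in which case $R^e(b)-R^e(0)$ does not depend on $e$. The FAIRM benchmark $\beta^*$ is any minimizer of this difference over invariant vectors, and $s=\|\beta^*\|_0$. The goal is to make $R^e(\hat\beta)-R^e(\beta^*)$ small for every $e\in\Eall$.

Theorem 3 of \citet{LZ} concerns sub-Gaussian data with well-conditioned training covariances. After renaming the deviation parameter, it states that with probability at least $1-p^{-c}-\rme^{-ct}$,
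\begin{equation}\label{eq-LZ}
\max_{e\in\Eall}\{R^e(\hat\beta)-R^e(\beta^*)\}\lesssim\frac{s\log p}{N}+\sqrt{\frac tN}.
\end{equation}
It requires an optimal invariant set $S^*$ to have an \emph{anchor index}, that is, a feature $j\in S^*$ such that every invariant set containing $j$ lies inside $S^*$. It also requires non-invariant moments to have squared variability of order at least $\{(\log p)^2+\sqrt{K\log p}\}/N$ over $\Etr$. The filtering step is analysed under $\min_en_e\gtrsim\log p$. Their Theorem 4 gives a lower bound of order $s\log p/N+N^{-1/2}$, for a loss that is infinite whenever $\hat\beta$ is not invariant.

\subsection{Related works}

Invariance as a principle for causal discovery and transfer is developed by \citet{Peters}, \citet{Rojas} and \citet{Arjovsky}. \citet{Fan}, \citet{ZMT} and \citet{Feng} give finite-sample guarantees for recovering a single invariant model under identifiability conditions. \citet{Gu} prove that deciding whether a nontrivial invariant regression exists is NP-hard, and they note that also requiring invariant covariances does not remove the hardness. These papers use other notions of invariance and aim at identification. We are not aware of an earlier improvement of \eqref{eq-LZ} for the FAIRM benchmark.

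For a single distribution, it is well known that averaging can have a faster rate than selection \citep{Audibert,LM}. Our first algorithm adapts the preselection of near-minimizers in \citet{LM} and the midpoint estimator analysed by \citet{KRV}. Those procedures evaluate the empirical risk of the average. In our problem that risk need not carry over to a test environment, so we choose the second point by Euclidean distance. \citet{Pfister} propose averaging regressions on stable sets. \citet{Kostin} obtain fast rates by aggregating candidate invariant models on labelled target data, which are unavailable here.

Our second algorithm uses the lifting behind the theta function of \citet{Lovasz}. It is related to worst-case variance problems with a partly known covariance matrix \citep{LB}. We combine the lifting with a variance correction as in $Q$-aggregation \citep{DRZ} and an entrywise penalty as in sparse principal component analysis \citep{dAsp}. We also use iterative hard thresholding with an enlarged sparsity level \citep{JTK,SL} and truncation in the spirit of \citet{Catoni}.

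\subsection{Our contributions}

Let $\mu_e=\min\{1,\Lambda_{\min}(\Sigma^e)\}$, and let $m\ge2$ bound the number of maximal invariant sets. Theorem \ref{thm-mid} gives one estimator which, at any fixed confidence level and simultaneously for all $e\in\Eall$, satisfies
\[
R^e(\hat\beta)-R^e(\beta^*)\lesssim\frac{s\log(\rme p/s)}N+\min\left\{\sqrt{\frac{s\wedge\log m}{N}},\ \frac{\{s\log(\rme p/s)\}\wedge\log m}{\mu_eN}\right\}.
\]
It needs no anchor and no knowledge of $\mu_e$. When $\mu_e\gtrsim1$, the bound is $s\log(\rme p/s)/N$, the rate of ordinary sparse regression. If an anchor exists, this fast rate is attained in polynomial time without knowing $s$ (Corollary \ref{cor-anchor}). Theorem \ref{thm-sdp} attains it in polynomial time for an arbitrary family $\mathcal S^*$, provided that $N\gtrsim s^2\log p$.

Theorem \ref{thm-lower} shows that the displayed bound is minimax optimal among all prediction rules, both for well-conditioned and for possibly singular test covariances. It also shows that, in the singular case, \eqref{eq-LZ} cannot hold uniformly for bounded $t$ (Remark \ref{rem-LZ}).

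Finally, we lower the required variability to $(\log p+\sqrt{K\log p})/N$ and the required group sizes to $n_e\ge2$. Theorem \ref{thm-div} shows that this variability is necessary for a failure probability that is polynomially small in $p$.

\subsection{Organization and Notation}

Section \ref{sec-oracle} studies the benchmark, and Section \ref{sec-filter} gives the filtering step. Section \ref{sec-main} presents the algorithms, their guarantees and the lower bounds. Section \ref{sec-disc} discusses what remains open. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The map $\Pi_S$ sets the coordinates outside $S$ to zero, and $H_k$ keeps $k$ coordinates of largest magnitude. Let $\phi(k)=k\log(\rme p/k)/N$ and $\phi(0)=0$. Then $\phi$ increases on $[0,p]$ and $\phi(k)/k$ decreases. We use $\|Z\|_{\psi_2}=\inf\{a>0:\E\exp(Z^2/a^2)\le2\}$ and the convention $1/0=\infty$. The constants $c,C,c_0,C_0,\dots$ are positive and depend only on $\kappa$ in Condition \ref{cond-model}.

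\section{The invariant oracle and its properties}\label{sec-oracle}

This section collects the population facts behind our algorithms. Let $\widehat\Sigma$ and $\widehat M$ be the averages of $xx^\top$ and $xy$ over all $N$ observations, with expectations $\Sigma$ and $M$.

\begin{condition}[Model assumptions]\label{cond-model}
For some $\kappa\ge1$, we have $\Lambda_{\min}(\Sigma)\ge\kappa^{-2}$. For each $e\in\Etr$, we have $n_e\ge2$, $\|y^e\|_{\psi_2}\le\kappa$ and $\|u^\top x^e\|_{\psi_2}\le\kappa\|u\|$ for all $u\in\R^p$.
\end{condition}

This relaxes Condition 4.1 of \citet{LZ}: centring, equal variances and eigenvalue bounds in test environments are not required. Define
\[
Q(b)=b^\top\Sigma b-2M^\top b,\qquad \Delta(b)=Q(b)-Q(\beta^*),
\]
and let $\beta^S$ minimize $Q$ over the vectors supported in $S$. Since $\Lambda_{\max}(\Sigma)\le\kappa^2$ and $\|M\|\le\kappa^2$, every $\beta^S$ lies in the ball $\mathbb B=\{b:\|b\|\le r_0\}$, where $r_0=\kappa^4$.

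\subsection{The invariance graph}

Let $G$ be the graph with vertex set $V=\{j:\{j\}\in\mathcal S^*\}$ in which $j\ne k$ are adjacent when $\{j,k\}\in\mathcal S^*$. Invariance is an entrywise property, so $\mathcal S^*$ is the family of cliques of $G$, including the empty set.

Every graph on $[p]$ can occur. Take $M^e=p^{-1/2}\mathbf 1$ and $\Sigma^e=I\pm\Theta/(2p)$, where $\Theta$ is the adjacency matrix of the complementary graph. Then $-pQ(\beta^*)$ is the clique number, so computing $\beta^*$ is NP-hard. The next proposition lets us compete with $\beta^*$ without finding it.

\begin{proposition}[Risk bounds valid in every environment]\label{prop-lift}
Assume Condition \ref{cond-model} and let $e\in\Eall$.
\begin{enumerate}
\item[(a)] If $\supp(b)\subseteq S\in\mathcal S^*$, then $R^e(b)-R^e(\beta^*)=\Delta(b)\ge\kappa^{-2}\|b-\beta^S\|^2$.
\item[(b)] If $B\succeq bb^\top$ and $B_{jk}=0$ whenever $\{j,k\}\notin\mathcal S^*$, including the case $j=k$, then
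\[
R^e(b)-R^e(\beta^*)\le\langle\Sigma,B\rangle-2M^\top b-Q(\beta^*)-\mu_e\tr(B-bb^\top).
\]
\item[(c)] If $b_1$ and $b_2$ are invariant, then
\[
R^e\Big(\frac{b_1+b_2}2\Big)-R^e(\beta^*)\le\frac{\Delta(b_1)+\Delta(b_2)}2-\frac{\mu_e}4\|b_1-b_2\|^2.
\]
\end{enumerate}
\end{proposition}

\begin{example}
Let $p=2$ and $M^e=(a,a)^\top$. Suppose the features have unit variance and a correlation $\varrho_e\ge0$ that varies with $e$. Both $(a,0)^\top$ and $(0,a)^\top$ are optimal invariant vectors. Their midpoint is not invariant, but its risk is smaller by $a^2(1-\varrho_e)/2$ in environment $e$. The gain disappears only when $\Sigma^e$ is singular.
\end{example}

\subsection{Complexity of the subset regressions}

Let $\mathcal B_k=\{\beta^S:S\subseteq[p],\ |S|\le k\}$. Bounds that are uniform over submodels usually involve the log-cardinality $k\log(\rme p/k)$ of this set; see \citet{Kuchi}. Under Condition \ref{cond-model}, its metric entropy has a bound that does not involve $p$.

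\begin{proposition}[Dimension-free entropy]\label{prop-entropy}
Assume Condition \ref{cond-model}. For $k\ge1$ and $0<\epsilon\le1$, the set $\mathcal B_k$ is covered by at most $\exp\{Ck\log^2(\rme/\epsilon)\}$ balls of radius $\epsilon$ with centres in $\mathbb B$.
\end{proposition}

This is why the slow term in our bound never exceeds order $\sqrt{s/N}$, however many invariant sets there are.

\section{Filtering based on the training environments}\label{sec-filter}

We now estimate $G$. Write $x_0^e=y^e$. For $0\le j\le k\le p$ with $k\ge1$, put
\[
\Gamma^e_{jk}=\E[x^e_jx^e_k],\qquad \Gamma_{jk}=\sum_{e\in\Etr}\alpha_e\Gamma^e_{jk},\qquad D_{jk}=\sum_{e\in\Etr}\alpha_e(\Gamma^e_{jk}-\Gamma_{jk})^2.
\]

\begin{condition}[Diversity at level $\rho$]\label{cond-div}
For every $S\notin\mathcal S^*$, there are $j\in S\cup\{0\}$ and $k\in S$ with $j\le k$ and $D_{jk}\ge\rho$.
\end{condition}

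Apart from the value of $\rho$, this is Condition 4.2 of \citet{LZ}. Fix a confidence parameter $L\ge\log(\rme p)$ and set
\[
\rho_L=\frac{L+\sqrt{KL}}N,\qquad \omega=1+\sqrt{K/L},\qquad \tau_e=C_\tau(n_e+\omega).
\]
Split the sample from environment $e$ into parts of sizes $\lfloor n_e/2\rfloor$ and $\lceil n_e/2\rceil$. Let $Z^{e,1}_{jk}$ and $Z^{e,2}_{jk}$ be the averages of $x_jx_k$ over the two parts. With $[\cdot]_\tau$ denoting truncation to $[-\tau,\tau]$, define
\[
T_{jk}(u)=\sum_{e\in\Etr}\big[n_e(Z^{e,1}_{jk}-u)(Z^{e,2}_{jk}-u)\big]_{\tau_e},\qquad u\in\mathcal U=\sqrt{\rho_L}\,\mathbb Z\cap[-\kappa^2,\kappa^2].
\]
We \emph{accept} $(j,k)$ if $\min_{u\in\mathcal U}T_{jk}(u)\le C_TN\rho_L$. The vertices of $\widehat G$ are the $j\in[p]$ for which $(0,j)$ and $(j,j)$ are accepted. Its edges are the accepted pairs of distinct vertices.

\begin{lemma}[Recovery of the invariance graph]\label{lem-graph}
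There are constants $C_\tau$, $C_T$ and $C_0$ such that, under Conditions \ref{cond-model} and \ref{cond-div} with $\rho\ge C_0\rho_L$,
\[
\P(\widehat G=G)\ge1-\rme^{-L}.
\]
\end{lemma}

The truncation controls the heavy tails that arise in small groups. Minimizing over $u$ avoids the need for a separate estimate of the common mean.

\section{Anchor-free FAIRM in linear models}\label{sec-main}

This section gives two algorithms based on $\widehat G$. The first uses Proposition \ref{prop-lift}(c), and the second uses Proposition \ref{prop-lift}(b). Neither requires further sample splitting.

\subsection{Midpoint FAIRM}

The first algorithm works with a list $\mathcal A(\widehat G)$ of cliques. We use two lists.
\begin{itemize}
\item $\mathcal A_{\max}$ consists of all maximal cliques. They can be enumerated in polynomial time per clique \citep{Tsukiyama}.
\item $\mathcal A_{\rm anc}$ consists of the empty set and the closed neighbourhoods that are cliques. It contains every invariant set with an anchor index, because such a set is the closed neighbourhood of its anchor.
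\end{itemize}
The other inputs are $t\ge1$ and an upper bound $\bar s\in[p]$ on $s$. The choice $\bar s=p$ is allowed. For a list of length $m$, put
\begin{equation}\label{eq-w}
\begin{gathered}
d=(\bar s\wedge\log m)+t,\qquad h=\big[\{\bar s\log(\rme p/\bar s)\}\wedge\log m\big]+t,\\
w(\delta)=\min\Big\{\sqrt{d/N},\ \delta\sqrt{h/N}+h/N\Big\}.
\end{gathered}
\end{equation}
Let $\bar k$ be the largest integer $k\le\min(p,\lceil16r_0^2\rceil\bar s)$ with $\phi(k)\le c_0$, and let $\widehat Q(b)=b^\top\widehat\Sigma b-2\widehat M^\top b$.

\begin{algorithm}[ht]
\caption{Midpoint FAIRM}\label{alg-mid}
\textbf{Step 1}: Filtering. Compute $\widehat G$ and the list $\mathcal A(\widehat G)$.

\textbf{Step 2}: Fitting. For each $A$ in the list and $0\le k\le\bar k$, start from zero and apply
\[
b\ \mapsto\ H_k\big(\Pi_A\{b-\kappa^{-2}(\widehat\Sigma b-\widehat M)\}\big)
\]
$\lceil r_0\log N\rceil$ times. The result is the candidate $b^{A,k}$, with score $\ell(b^{A,k})=\widehat Q(b^{A,k})+\lambda\phi(k)$. Candidates are distinguished by their labels $(A,k)$.

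\textbf{Step 3}: Averaging. Let $\hat b_1$ be a candidate of minimum score. Let $\hat b_2$ be farthest from $\hat b_1$ among the candidates $b$ satisfying
\begin{equation}\label{eq-plausible}
\ell(b)\le\ell(\hat b_1)+\lambda\,w(\|b-\hat b_1\|).
\end{equation}
Return $\hat\beta=(\hat b_1+\hat b_2)/2$.
\end{algorithm}

If all candidates satisfying \eqref{eq-plausible} are close to $\hat b_1$, then little is lost by selecting $\hat b_1$. If one is far away, the gain in Proposition \ref{prop-lift}(c) offsets the selection error. The running time is polynomial in $m$, $p$ and $N$.

\subsection{Lifted FAIRM}

A graph may have exponentially many maximal cliques. The second algorithm replaces the list by the compact convex set
\[
\mathcal K=\big\{(b,B):\ B\succeq bb^\top,\ \tr B\le r_0^2,\ B_{jk}=0\text{ unless }\{j,k\}\text{ is a clique of }\widehat G\big\}.
\]
For a centre $a\in\R^p$ and $\gamma>0$, define the convex function
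\begin{align*}
\Psi_a(b,B)={}&\langle\widehat\Sigma,B\rangle-2\widehat M^\top b-\gamma(\tr B-\|b\|^2)\\
&+\lambda_1\|b-a\|_1+\lambda_2\|B-ab^\top-ba^\top+aa^\top\|_1,
\end{align*}
where $\lambda_1=\lambda\sqrt{\{\phi(\bar s)+L/N\}/\bar s}$ and $\lambda_2=\lambda\sqrt{L/N}$.

\begin{algorithm}[ht]
\caption{Lifted FAIRM}\label{alg-sdp}
\textbf{Step 1}: Filtering. Compute $\widehat G$. Set $b_0=0$ and $i_0=\lceil\log_2N\rceil$.

\textbf{Step 2}: Fitting. For $i=1,\dots,i_0$, let $a_i$ be the projection of $H_{\bar s}(b_{i-1})$ onto $\mathbb B$. Find $(b_i,B_i)\in\mathcal K$ that minimizes $\Psi_{a_i}$ up to an additive error $1/N$.

\textbf{Step 3}: Averaging. Return $\hat\beta=\sum_{i=1}^{i_0}2^ib_i\big/\sum_{i=1}^{i_0}2^i$.
\end{algorithm}

Each problem in Step 2 is a bounded convex program with a semidefinite constraint, and it is strictly feasible in its free coordinates. The ellipsoid method solves it to the required accuracy in time polynomial in $p$ and $N$ \citep{GLS}. Moving the centre from round to round removes the bias of the matrix penalty.

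\subsection{Theoretical properties}

In the following results, $c_0$ is a sufficiently small constant and $\lambda$ is a sufficiently large one.

\begin{theorem}[Generalization bounds of Algorithm \ref{alg-mid}]\label{thm-mid}
Assume Conditions \ref{cond-model} and \ref{cond-div} with $\rho\ge C_0\rho_L$. Suppose that $\supp(\beta^*)$ lies in a member of $\mathcal A(G)$, which always holds for $\mathcal A_{\max}$. Define $d$ and $h$ by \eqref{eq-w} with $m=|\mathcal A(G)|$, and suppose that $s\le\bar s$ and $h\le c_0N$. With probability at least $1-\rme^{-L}-\rme^{-t}$, simultaneously for all $e\in\Eall$,
\begin{equation}\label{eq-main}
R^e(\hat\beta)-R^e(\beta^*)\le C\left[\frac{s\log(\rme p/s)}N+\min\left\{\sqrt{\frac dN},\ \frac h{\mu_eN}\right\}\right].
\end{equation}
On the same event, $\hat b_1$ is invariant and $\Delta(\hat b_1)\le C\{\phi(s)+\sqrt{d/N}\}$.
\end{theorem}

The algorithm uses no information about the eigenvalues of the test covariances. The next corollary specializes the theorem to the setting of \eqref{eq-LZ}.

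\begin{corollary}[The anchored case]\label{cor-anchor}
Assume Conditions \ref{cond-model} and \ref{cond-div} with $\rho\ge C_0\rho_L$, where $L=\log(\rme p)\le c_0N/2$. Then
\begin{equation}\label{eq-anchors}
|\mathcal A_{\rm anc}(G)|\le1+\min(p,\,1+\kappa^4/\rho).
\end{equation}
Suppose that $\supp(\beta^*)$ lies in an invariant set with an anchor index. Algorithm \ref{alg-mid} with $\mathcal A_{\rm anc}$, $\bar s=p$ and $t=L$ runs in polynomial time. With probability at least $1-1/p$, for all $e\in\Eall$,
\[
R^e(\hat\beta)-R^e(\beta^*)\le C\left[\frac{s\log(\rme p/s)}N+\min\left\{\sqrt{\frac{\log(\rme p)}N},\ \frac{\log(\rme p)}{\mu_eN}\right\}\right].
\]
\end{corollary}

Up to constants, this is never larger than \eqref{eq-LZ} at the same confidence level. It is of order at most $s\log(\rme p)/N$ as soon as $\mu_e\gtrsim1/s$. We next give a polynomial-time guarantee with no restriction on the graph.

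\begin{theorem}[Generalization bounds of Algorithm \ref{alg-sdp}]\label{thm-sdp}
Assume Conditions \ref{cond-model} and \ref{cond-div} with $\rho\ge C_0\rho_L$. Suppose that $s\le\bar s$ and $128\lambda\bar s\sqrt{L/N}\le\gamma\le1$. With probability at least $1-2\rme^{-L}$, for all $e\in\Eall$,
\[
R^e(\hat\beta)-R^e(\beta^*)\le C\left\{\frac{\bar s\log(\rme p/\bar s)+L}{\gamma N}+(2\gamma-\mu_e)_+\right\}.
\]
\end{theorem}

Take $\bar s\asymp s$ and $L\asymp\log(\rme p)$. If $\mu_e\ge\mu$ for all $e$ and $N\gtrsim s^2\log(\rme p)/\mu^2$, then $\gamma=\mu/2$ gives the rate $s\log(\rme p/s)/(\mu N)$. With no assumption on the test covariances, the smallest allowed $\gamma$ gives $s\sqrt{\log(\rme p)/N}$. There is no conflict with NP-hardness, because $\hat\beta$ need not be invariant and may outperform $\beta^*$.

\subsection{Minimax lower bounds}

Let $\kappa\ge2$. Consider $K\ge2$ training environments of equal size $n\ge2$ and one test environment. Let $\Xi(s,m,\mu,\rho)$ be the class of models that satisfy Conditions \ref{cond-model} and \ref{cond-div}, have $\|\beta^*\|_0\le s$ and $\min_e\mu_e\ge\mu$, and have at most $m$ maximal invariant sets. Define $\Xi_{\rm anc}(s,\mu,\rho)$ by replacing the last requirement with the anchor assumption of Corollary \ref{cor-anchor}. Put
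\[
r(f)=\max_{e\in\Eall}\{R^e(f)-R^e(\beta^*)\},\qquad
\psi_\mu(s,m)=\phi(s)+\min\left\{\sqrt{\frac{s\wedge\log m}N},\ \frac{s\wedge\log m}{\mu N}\right\}.
\]
The infima below range over all data-dependent prediction rules, linear or not.

\begin{theorem}[Minimax lower bound for the excess risk]\label{thm-lower}
Let $p\ge4$, $1\le s\le p/2$, $\phi(s)\le1$, $m\ge2$, $0\le\mu\le1/2$ and $0<\rho\le1/72$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle\inf_{\hat f}\sup_{\Xi(s,m,\mu,\rho)}\P\{r(\hat f)\ge c\,\psi_\mu(s,m)\}\ge1/7$.
\item[(b)] $\displaystyle\inf_{\hat f}\sup_{\Xi_{\rm anc}(s,\mu,\rho)}\P\{r(\hat f)\ge c\,\psi_\mu(s,p\wedge\rho^{-1})\}\ge1/7$.
\item[(c)] If $r(\hat f)$ is set to $\infty$ whenever $\hat f$ is not an invariant linear rule, then (a) and (b) hold with $\psi_0$ in place of $\psi_\mu$.
\end{enumerate}
\end{theorem}

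Compare this with Theorem \ref{thm-mid} for $\bar s\asymp s$ and bounded $t$, using \eqref{eq-anchors} for the anchored class. The bounds agree up to constants when $\mu\asymp1$ and when $\mu\lesssim\sqrt{(s\wedge\log m)/N}$. If $\log m\lesssim s$, they agree for every $\mu$. In the remaining cases they differ by at most a factor of order $\log(\rme p/s)$. Part (c) shows that $\hat b_1$ is optimal among invariant rules, and that an invariant rule cannot avoid the slow term.

\begin{remark}[The slow term in \eqref{eq-LZ}]\label{rem-LZ}
The models used in part (b) are centred Gaussian, with unit feature variances, training eigenvalues in $[1/2,3/2]$ and test eigenvalues at most $2$. Take $K=2$, $p=N$, $s=\lceil\log N\rceil$, $\mu=0$ and $\rho=N^{-1/2}$. For large $N$, these models satisfy Conditions 4.1--4.3 of \citet{LZ}. Yet on one of them, any given rule has excess risk of order at least $\sqrt{\log N/N}$ with probability at least $1/7$. Hence \eqref{eq-LZ} cannot hold for a large fixed $t$ with constants independent of $(s,p,N)$. This does not contradict \eqref{eq-LZ} for $t\asymp\log p$. The minimax slow term in the anchored class with $\mu=0$ is $\sqrt{\min\{s,\log p,\log(1/\rho)\}/N}$.
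\end{remark}

\begin{theorem}[Lower bound for the diversity level]\label{thm-div}
Let $L\ge1$ and $0<\rho\le\min(1,\rho_L)/12$. Then
\[
\inf_{\hat f}\sup_{\Xi(1,1,1,\rho)}\P\{r(\hat f)\ge1/16\}\ge\tfrac14\rme^{-L/2}.
\]
\end{theorem}

For $\rho\ge C_0\rho_L$ and $L=o(N)$, Theorem \ref{thm-mid} with $t=L$ gives vanishing excess risk on this class with failure probability $2\rme^{-L}$. For $L\ge5$, Theorem \ref{thm-div} rules out such a guarantee below $\rho_L/12$. Thus $\rho_L$ is the optimal order of diversity at this confidence level.

\section{Discussion}\label{sec-disc}

In well-conditioned environments, competing with the FAIRM benchmark has the same minimax rate as sparse regression. A term of order at least $N^{-1/2}$ arises when the output must itself be invariant or when test covariances may be nearly singular. We have determined its order in both cases.

Several questions remain. We do not know whether the requirement $N\gtrsim s^2\log p$ is necessary for polynomial-time methods on general graphs. Algorithm \ref{alg-sdp} needs a bound on $s$, and its best tuning needs a lower bound on the test eigenvalues. Both algorithms use $\kappa$. A logarithmic gap remains for intermediate $\mu$ when $\log m\gg s$. Finally, our results concern domain generalization only. The multi-calibration guarantee of \citet{LZ} relies on an invariant output, and we do not claim it for the averaged predictors.

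\appendix

\section{Proofs for Sections \ref{sec-oracle} and \ref{sec-filter}}

We use Bernstein's inequality in the following form \citep[Section 2.8]{Vershynin}. If $Z_1,\dots,Z_n$ are independent with sub-exponential norms at most $a$, then for $u>0$,
\begin{equation}\label{eq-bern}
\P\Big\{\Big|\frac1n\sum_i(Z_i-\E Z_i)\Big|>Ca\Big(\sqrt{\frac un}+\frac un\Big)\Big\}\le2\rme^{-u}.
\end{equation}
The sub-exponential norm of a product is at most the product of the $\psi_2$ norms of its factors.

\subsection{Proof of Proposition \ref{prop-lift}}

For (a), the moments on $S$ in environment $e$ equal the pooled moments, which gives the identity. Moreover, $\Delta(b)=\Delta(\beta^S)+(b-\beta^S)^\top\Sigma(b-\beta^S)$ and $\Delta(\beta^S)\ge0$.

For (b), we have $b_j^2\le B_{jj}=0$ for $j\notin V$, so $(M^e)^\top b=M^\top b$. The zero pattern of $B$ gives $\langle\Sigma^e,B\rangle=\langle\Sigma,B\rangle$. Hence
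\[
R^e(b)-R^e(0)=\langle\Sigma,B\rangle-2M^\top b-\langle\Sigma^e,B-bb^\top\rangle.
\]
The last inner product is at least $\mu_e\tr(B-bb^\top)$, and $R^e(\beta^*)-R^e(0)=Q(\beta^*)$.

For (c), apply (b) with $b=(b_1+b_2)/2$ and $B=(b_1b_1^\top+b_2b_2^\top)/2$. Here $B-bb^\top=(b_1-b_2)(b_1-b_2)^\top/4$. \qed

\subsection{Proof of Proposition \ref{prop-entropy}}

Let $F(b)=b-\kappa^{-2}(\Sigma b-M)$. This map is $(1-1/r_0)$-Lipschitz and $\|F(0)\|\le1$, so it sends $\mathbb B$ into itself. The normal equations read $\beta^S=\Pi_SF(\beta^S)$.

Put $\eta=\epsilon/(2r_0)$. For $u\in\mathbb B$, the set $I(u)=\{j:|u_j|>\eta/\sqrt k\}$ has at most $kr_0^2/\eta^2$ elements. Given $S$ with $|S|\le k$, define
\[
b_0=0,\qquad b_{i+1}=\Pi_{S\cap I(F(b_i))}F(b_i).
\]
These points lie in $\mathbb B$, and $\|b_{i+1}-\Pi_SF(b_i)\|\le\eta$. Therefore
\[
\|b_{i+1}-\beta^S\|\le(1-1/r_0)\|b_i-\beta^S\|+\eta.
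\]
After $i_1=\lceil r_0\log(2r_0/\epsilon)\rceil$ steps, $\|b_{i_1}-\beta^S\|\le r_0\rme^{-i_1/r_0}+r_0\eta\le\epsilon$.

Now let $S$ vary. Given $b_i$, the point $b_{i+1}$ is determined by a subset of $I(F(b_i))$ of size at most $k$. There are at most $(\rme r_0^2/\eta^2)^k$ such subsets. So $b_{i_1}$ takes at most $(\rme r_0^2/\eta^2)^{ki_1}\le\exp\{Ck\log^2(\rme/\epsilon)\}$ values. \qed

\subsection{Proof of Lemma \ref{lem-graph}}

Fix $(j,k)$ and omit these subscripts. Note that $|\Gamma^e|\le\kappa^2$ for $e\in\Etr$. We take $C_\tau\ge8\kappa^4$.

\emph{Step 1: one environment.} The constants $c_1$, $C$ and $C'$ in this step do not depend on $C_\tau$. Fix $u\in\mathcal U$ and $e\in\Etr$, and put
\[
\xi=\sqrt{n_e}(Z^{e,1}-\Gamma^e),\qquad \zeta=\sqrt{n_e}(Z^{e,2}-\Gamma^e),\qquad \delta=\sqrt{n_e}(\Gamma^e-u).
\]
Then $\delta^2\le\tau_e/2$, and $\xi,\zeta$ are independent and centred. Each part of the sample has at least $n_e/3$ points, so \eqref{eq-bern} gives $\P(|\xi|>v)\le2\exp\{-c\min(v^2,v\sqrt{n_e})\}$. Hence, for some $c_1\le1$,
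\[
\E\xi^4\le C,\qquad \E\exp\{4c_1(\xi^2\wedge n_e)\}\le C,
\]
and the same holds for $\zeta$. Define
\[
U=\delta(\xi+\zeta)+\xi\zeta,\qquad Y=[\delta^2+U]_{\tau_e}-\delta^2.
\]
The summand of $T(u)$ is $\delta^2+Y$. We have $\E U=0$, $(\E U^4)^{1/2}\le C(1+\delta^2)$ and $|Y|\le|U|\wedge2\tau_e$. Also, $|Y-U|\le(|U|-\tau_e/2)_+\le U^2/(2\tau_e)$. With $\theta=c_1/(C_\tau\omega)$, this gives
\[
|\E Y|\le C(1+\delta^2)/\tau_e\le C\theta(1+\delta^2).
\]
Since $|U|\le\delta^2/4+3(\xi^2+\zeta^2)$, we also have
\[
|Y|\le\delta^2/4+4C_\tau\omega+2C_\tau\{(\xi^2\wedge n_e)+(\zeta^2\wedge n_e)\}.
\]
Thus $\E\rme^{2\theta|Y|}\le C\rme^{\theta\delta^2/2}$. The inequality $\rme^z\le1+z+z^2\rme^{|z|}$ and the Cauchy--Schwarz inequality now yield
\[
\E\rme^{\pm\theta Y}\le1+C'\theta^2(1+\delta^2)\rme^{\theta\delta^2/4}\le\exp\{\theta\delta^2/4+C'\theta^2(1+\delta^2)\}.
\]
Fix $C_\tau=\max(8\kappa^4,4C')$. Then $C'\theta\le1/4$ and $C'\theta^2\le\omega^{-2}\le L/K$, so
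\[
\E\rme^{\pm\theta Y}\le\exp(\theta\delta^2/2+L/K).
\]

\emph{Step 2: the two errors.} The sum of $\delta^2$ over the environments is $q(u)=N\{D+(\Gamma-u)^2\}$. By independence,
\[
\E\rme^{\theta T(u)}\le\rme^{3\theta q(u)/2+L},\qquad \E\rme^{-\theta T(u)}\le\rme^{-\theta q(u)/2+L}.
\]
Note that $\theta N\rho_L=c_2L$, where $c_2=c_1/C_\tau$.

If $D=0$, choose $u\in\mathcal U$ with $(\Gamma-u)^2\le\rho_L$. By Markov's inequality, the pair is rejected with probability at most $\exp\{L-c_2L(C_T-3/2)\}$. This is at most $\rme^{-3L}$ for large $C_T$.

If $D\ge C_0\rho_L$, a union bound over $\mathcal U$ shows that the pair is accepted with probability at most
\[
\exp\{L+c_2L(C_T-C_0/2)\}\sum_{u\in\mathcal U}\exp\Big\{-\frac{c_2L(\Gamma-u)^2}{2\rho_L}\Big\}.
\]
The sum is at most $2\sum_{i\ge0}\rme^{-c_2i^2/2}$. So this probability is at most $\rme^{-3L}$ for large $C_0$.

\emph{Step 3: the graph.} There are at most $2p^2\le\rme^{2L}$ pairs. With probability at least $1-\rme^{-L}$, all pairs with $D_{jk}=0$ are accepted and all pairs with $D_{jk}\ge\rho$ are rejected. Condition \ref{cond-div} for singletons then shows that $\widehat G$ has vertex set $V$. The same condition for two-element subsets of $V$ shows that the edges are correct. \qed

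\section{Proofs of the upper bounds}

By Lemma \ref{lem-graph}, it suffices to analyse the algorithms with $G$ in place of $\widehat G$, and then add $\rme^{-L}$ to the failure probability. The list $\mathcal A=\mathcal A(G)$ and the set $\mathcal K$ are then deterministic.

Let $\widehat\Gamma$ be the pooled empirical second-moment matrix of $(y,x)$, indexed by $\{0,\dots,p\}$, and let $\Gamma=\E\widehat\Gamma$. Put $\nu=\widehat Q-Q$. The difference $\nu(b)-\nu(b')$ is the centred average of $x^\top(b-b')\{x^\top(b+b')-2y\}$. So for fixed $b,b'\in\mathbb B$, \eqref{eq-bern} gives
\begin{equation}\label{eq-incr}
\P\big\{|\nu(b)-\nu(b')|>C\|b-b'\|(\sqrt{u/N}+u/N)\big\}\le2\rme^{-u}.
\end{equation}

\subsection{Three lemmas}

\begin{lemma}[Sparse deviations]\label{lem-sparse}
Let $t\ge1$ and $\eta_k=C_1\sqrt{\phi(k)+t/N}$, with $C_1$ large enough. With probability at least $1-\rme^{-t}/2$,
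\[
\|(\widehat\Gamma-\Gamma)_{J,J}\|_{\rm op}\le\eta_k
\]
for all $k\in[p]$ with $\phi(k)+t/N\le2$ and all $J\subseteq\{0,\dots,p\}$ with $|J|\le3k+1$.
\end{lemma}

\begin{proof}
For each $J$, the operator norm is at most twice the largest absolute value of the quadratic form on a $1/4$-net of the unit sphere. There is such a net with at most $9^{3k+1}$ points. The number of sets $J$ is at most $\exp\{CN\phi(k)\}$. Apply \eqref{eq-bern} at each net point with $u=C\{N\phi(k)+t\}$. Then sum over the points, the sets and $k$, using $N\phi(k)\ge k$.
\end{proof}

The next two lemmas are under the assumptions of Theorem \ref{thm-mid}. Since $t\le h\le c_0N$, we have $\eta_k\le C_1\sqrt{2c_0}$ for $1\le k\le\bar k$. This can be made as small as needed by the choice of $c_0$.

\begin{lemma}[A good candidate]\label{lem-iht}
On the event of Lemma \ref{lem-sparse}, some candidate $b^{A,k}$ satisfies $\Delta(b^{A,k})+\phi(k)\le C\{\phi(s)+t/N\}$.
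\end{lemma}

\begin{proof}
Let $S=\supp(\beta^*)\subseteq A\in\mathcal A$. Then $\beta^*=\beta^A$. Put $k=\min(p,\lceil16r_0^2\rceil s)$, so that $\phi(k)\le C\phi(s)$. If $s=0$, the candidate $b^{A,0}=0$ equals $\beta^*$. If $\phi(k)>c_0$, that candidate also suffices, because $\Delta(0)\le C$. We may therefore assume $1\le k\le\bar k$.

Let $\widehat F(b)=b-\kappa^{-2}(\widehat\Sigma b-\widehat M)$, and let $b_i$ be the iterates that produce $b^{A,k}$. Let $I\subseteq A$ be the $\min(k,|A|)$ coordinates kept at step $i+1$. Put $J=I\cup S\cup\supp(b_i)$ and $z=\Pi_J\widehat F(b_i)$. Since $S\subseteq J\subseteq A$, we have $\Pi_JF(\beta^*)=\beta^*$. Hence
\[
z-\beta^*=\Pi_J\{F(b_i)-F(\beta^*)\}+\Pi_J\{\widehat F(b_i)-F(b_i)\},
\]
and Lemma \ref{lem-sparse} gives
\[
\|z-\beta^*\|\le(1-1/r_0+\eta_k)\|b_i-\beta^*\|+(1+r_0)\eta_k.
\]
Next, $b_{i+1}-\beta^*=\Pi_{I\cup S}(z-\beta^*)-\Pi_{S\setminus I}z$. If $S\setminus I$ is nonempty, then $|I|=k<p$ and $|S\setminus I|/|I\setminus S|\le s/k\le(4r_0)^{-2}$. No entry of $z$ on $S\setminus I$ exceeds any entry on $I\setminus S$ in magnitude. Therefore
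\[
\|\Pi_{S\setminus I}z\|\le\frac{\|\Pi_{I\setminus S}z\|}{4r_0}\le\frac{\|z-\beta^*\|}{4r_0}.
\]
For $\eta_k\le1/(4r_0)$, these bounds give
\[
\|b_{i+1}-\beta^*\|\le\Big(1-\frac1{2r_0}\Big)\|b_i-\beta^*\|+C\eta_k.
\]
Thus $\|b^{A,k}-\beta^*\|\le r_0N^{-1/2}+C\eta_k$. Finally, $\Delta(b^{A,k})\le\kappa^2\|b^{A,k}-\beta^*\|^2$, because $\beta^*=\beta^A$.
\end{proof}

\begin{lemma}[Comparison of candidates]\label{lem-compare}
There is an event of probability at least $1-\rme^{-t}$, contained in the event of Lemma \ref{lem-sparse}, on which the following holds. If $b$ and $b'$ are each supported in a member of $\mathcal A$, with $\|b\|_0\le k\le\bar k$ and $\|b'\|_0\le k'\le\bar k$, then
\[
|\nu(b)-\nu(b')|\le\tfrac12\{\Delta(b)+\Delta(b')\}+C_2\{\phi(k)+\phi(k')+w(\|b-b'\|)\}.
\]
\end{lemma}

\begin{proof}
We intersect the event of Lemma \ref{lem-sparse} with at most three further events, each with failure probability at most $\rme^{-t}/6$. Let $\supp(b)\subseteq A\in\mathcal A$.

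\emph{Step 1: comparison within a set.} Suppose that $S\subseteq A$, $|S|\le k$ and $Q(\beta^S)\le Q(b)$. By Proposition \ref{prop-lift}(a), both $b$ and $\beta^S$ are within $\kappa\sqrt{\Delta(b)}$ of $\beta^A$. For $k\ge1$ and small $c_0$, Lemma \ref{lem-sparse} gives
\begin{equation}\label{eq-local}
|\nu(b)-\nu(\beta^S)|\le\eta_k\|b-\beta^S\|(2+2r_0+\|b-\beta^S\|)\le\frac{\Delta(b)}8+C\Big\{\phi(k)+\frac tN\Big\}.
\end{equation}
For $k=0$, the left side is zero.

\emph{Step 2: reduction to a finite set.} We construct a deterministic set $\mathcal D\subseteq\mathbb B$ with $\log|\mathcal D|\le Ch$ such that, for every $b$ as above, some $\pi(b)\in\mathcal D$ satisfies
\begin{equation}\label{eq-pi}
\|b-\pi(b)\|\le\kappa\sqrt{\Delta(b)},\qquad |\nu(b)-\nu(\pi(b))|\le\frac{\Delta(b)}4+C\Big\{\phi(k)+\frac hN\Big\}.
\end{equation}
If $\log m>\bar s\log(\rme p/\bar s)$, take $\mathcal D=\mathcal B_{\bar k}$ and $\pi(b)=\beta^{\supp(b)}$. Then $\log|\mathcal D|\le N\phi(\bar k)\le Ch$, and \eqref{eq-pi} follows from Proposition \ref{prop-lift}(a) and \eqref{eq-local}.

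Otherwise $h=\log m+t$. Take $\mathcal D=\{\beta^A:A\in\mathcal A\}$ and $\pi(b)=\beta^A$. For each $(A,k)$, fix a minimizer $\beta^{A,k}$ of $Q$ among the $k$-sparse vectors supported in $A$. Step 1 applies with $\beta^S=\beta^{A,k}$. Use \eqref{eq-incr} with $u=C(k+h)\le CN$ and a union bound over $(A,k)$. This gives
\[
|\nu(\beta^{A,k})-\nu(\beta^A)|\le C\|\beta^{A,k}-\beta^A\|\sqrt{\frac{k+h}N}\le\frac{\Delta(b)}8+C\frac{k+h}N.
\]
Together with \eqref{eq-local}, this proves \eqref{eq-pi}.

\emph{Step 3: the second branch of $w$.} By \eqref{eq-incr} and a union bound,
\begin{equation}\label{eq-pairs}
|\nu(a)-\nu(a')|\le C\|a-a'\|\sqrt{h/N}\qquad\text{for all }a,a'\in\mathcal D.
\end{equation}
Also, $\|\pi(b)-\pi(b')\|\le\|b-b'\|+\kappa\sqrt{\Delta(b)}+\kappa\sqrt{\Delta(b')}$. Combine these bounds with \eqref{eq-pi}, and use $C\sqrt{\Delta(b)h/N}\le\Delta(b)/4+C^2h/N$. This proves the claim with $\|b-b'\|\sqrt{h/N}+h/N$ in place of $w(\|b-b'\|)$.

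\emph{Step 4: the first branch of $w$.} We prove the claim with $\sqrt{d/N}$ in place of $w(\|b-b'\|)$. If $\log m\le\bar s$, then $d=h\le N$. The claim follows from \eqref{eq-pi} and \eqref{eq-pairs}, since $\|a-a'\|\le2r_0$.

Otherwise $d=\bar s+t\le N$. Let $\mathcal N_0=\{0\}$. For $l\ge1$, let $\mathcal N_l\subseteq\mathbb B$ be the $2^{-l}$-net of $\mathcal B_{\bar k}$ given by Proposition \ref{prop-entropy}, so that $\log|\mathcal N_l|\le C\bar sl^2$. Apply \eqref{eq-incr} with $u=Cdl^2$ to every pair in $\mathcal N_l\times\mathcal N_{l-1}$, and take a union bound over the pairs and $l$. Each $a\in\mathcal B_{\bar k}$ is a limit of points $a_l\in\mathcal N_l$ with $\|a_l-a_{l-1}\|\le3r_02^{-l}$. Since $\nu$ is continuous and $\nu(0)=0$,
\[
\max_{a\in\mathcal B_{\bar k}}|\nu(a)|\le C\sum_{l\ge1}2^{-l}\Big(l\sqrt{\frac dN}+l^2\frac dN\Big)\le C\sqrt{\frac dN}.
\]
The claim follows from \eqref{eq-local} with $S=\supp(b)$, and likewise for $b'$.
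\end{proof}

\subsection{Proof of Theorem \ref{thm-mid}}

Work on the event of Lemma \ref{lem-compare} and take $\lambda\ge2C_2$. Put $\varepsilon=\phi(s)+t/N$, and let $\tilde b$ be the candidate from Lemma \ref{lem-iht}, with sparsity label $\tilde k$. For a candidate $b$ with sparsity label $k$,
\[
\Delta(b)-\Delta(\tilde b)=\ell(b)-\ell(\tilde b)-\lambda\phi(k)+\lambda\phi(\tilde k)-\nu(b)+\nu(\tilde b).
\]
Lemmas \ref{lem-iht} and \ref{lem-compare} therefore give
\begin{equation}\label{eq-basic}
0\le\tfrac12\Delta(b)\le\ell(b)-\ell(\tilde b)+\tfrac\lambda2w(\|b-\tilde b\|)+C\varepsilon.
\end{equation}

Let $\delta=\|\hat b_1-\hat b_2\|$ and $\delta_1=\|\hat b_1-\tilde b\|$. If $\tilde b$ satisfies \eqref{eq-plausible}, then $\delta_1\le\delta$. If it does not, then $\ell(\hat b_1)-\ell(\tilde b)<-\lambda w(\delta_1)$, and \eqref{eq-basic} with $b=\hat b_1$ gives $w(\delta_1)\le C\varepsilon$. In both cases,
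\[
w(\delta_1)\le w(\delta)+C\varepsilon.
\]
The function $w$ is nonnegative, nondecreasing and concave, hence subadditive. So for $i=1,2$, we have $w(\|\hat b_i-\tilde b\|)\le w(\delta)+w(\delta_1)$. We also have $\ell(\hat b_i)-\ell(\tilde b)\le\ell(\hat b_i)-\ell(\hat b_1)\le\lambda w(\delta)$. Substituting in \eqref{eq-basic} gives
\[
\Delta(\hat b_i)\le C\{\varepsilon+w(\delta)\}\le C\{\phi(s)+w(\delta)\},
\]
where we used $t/N\le w(0)$. Since $w\le\sqrt{d/N}$, this proves the statement about $\hat b_1$. By Proposition \ref{prop-lift}(c),
\[
R^e(\hat\beta)-R^e(\beta^*)\le C\phi(s)+Cw(\delta)-\mu_e\delta^2/4.
\]
The sum of the last two terms is at most $C\sqrt{d/N}$. Maximizing over $\delta$ shows that it is also at most $C^2h/(\mu_eN)+Ch/N$. As $\mu_e\le1$, this proves \eqref{eq-main}. \qed

\subsection{Proof of Corollary \ref{cor-anchor}}

For each nonempty member of $\mathcal A_{\rm anc}(G)$, choose a vertex whose closed neighbourhood it is. There are at most $p$ chosen vertices. If two of them were adjacent, each of their two cliques would contain the other. Hence they are pairwise nonadjacent, and Condition \ref{cond-div} gives $D_{jk}\ge\rho$ for each pair. For fixed $j$, writing $D_{kj}=D_{jk}$,
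\[
\sum_{k\in[p]}D_{jk}\le\sum_{e\in\Etr}\alpha_e\sum_{k\in[p]}(\Sigma^e_{jk})^2\le\kappa^4.
\]
This proves \eqref{eq-anchors}. Since $m\le p+1$, we have $d\le h\le2\log(\rme p)$, and Theorem \ref{thm-mid} applies. \qed

\subsection{Proof of Theorem \ref{thm-sdp}}

The condition on $\gamma$ implies $\phi(\bar s)+L/N\le2$. Work on the event of Lemma \ref{lem-sparse} with $t=L$. For large $\lambda$,
\[
\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|\le\eta_1\le\lambda_2,\qquad 4r_0\eta_{\bar s}\le\lambda_1\sqrt{\bar s}.
\]
Let $B^*=\beta^*\beta^{*\top}$, so that $(\beta^*,B^*)\in\mathcal K$. Put $v_i=b_i-\beta^*$. Fix a round $i$ and write
\[
a=a_i,\qquad v=v_i,\qquad u=\beta^*-a,\qquad W=B_i-b_ib_i^\top\succeq0.
\]
The centre $a$ is a nearest point to $b_{i-1}$ among the $\bar s$-sparse vectors in $\mathbb B$, and $\beta^*$ is one of these vectors. Hence $\|u\|\le2\|v_{i-1}\|$. The set $J=\supp(u)$ has at most $2\bar s$ elements.

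\emph{Step 1: the basic inequality.} The function $\Psi_a(b,B)-\gamma\|b\|^2$ is convex. The midpoint of $(b_i,B_i)$ and $(\beta^*,B^*)$ lies in $\mathcal K$, so the value of $\Psi_a$ there is at least $\Psi_a(b_i,B_i)-1/N$. These two facts give
\begin{equation}\label{eq-strong}
\Psi_a(b_i,B_i)+\frac\gamma2\|v\|^2\le\Psi_a(\beta^*,B^*)+\frac2N.
\end{equation}
Let $Z=W+vv^\top+uv^\top+vu^\top$. Direct expansion shows that
\[
B_i-ab_i^\top-b_ia^\top+aa^\top=uu^\top+Z,\qquad B_i-B^*=Z+av^\top+va^\top.
\]
Put $g=(\widehat\Sigma-\Sigma)a-(\widehat M-M)$ and $X=\langle\Sigma,B_i\rangle-2M^\top b_i-Q(\beta^*)$. Then \eqref{eq-strong} becomes
\begin{equation}\label{eq-X}
\begin{aligned}
X\le{}&\gamma\tr W-\frac\gamma2\|v\|^2+\frac2N\\
&-2g^\top v+\lambda_1(\|u\|_1-\|u+v\|_1)\\
&-\langle\widehat\Sigma-\Sigma,Z\rangle+\lambda_2(\|uu^\top\|_1-\|uu^\top+Z\|_1).
\end{aligned}
\end{equation}

\emph{Step 2: the noise terms.} Let $I$ index the $\bar s$ largest entries of $g$ in magnitude. Lemma \ref{lem-sparse}, applied to $\{0\}\cup I\cup\supp(a)$, gives $\|\Pi_Ig\|\le2r_0\eta_{\bar s}\le\lambda_1\sqrt{\bar s}/2$. The remaining entries of $g$ are then at most $\lambda_1/2$ in magnitude. So $2|g^\top v|\le\lambda_1(\sqrt{\bar s}\|v\|+\|v\|_1)$, and the second line of \eqref{eq-X} is at most
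\[
\lambda_1\big(\sqrt{\bar s}\|v\|+2\|\Pi_Jv\|_1\big)\le4\lambda_1\sqrt{\bar s}\|v\|\le\frac\gamma8\|v\|^2+\frac{32\lambda_1^2\bar s}\gamma.
\]
Since $4\bar s\lambda_2\le\gamma/32$, the third line is at most
\[
2\lambda_2\|Z_{J,J}\|_1\le4\bar s\lambda_2\|Z\|_F\le\frac\gamma{32}\big(\tr W+2\|v\|^2+\|u\|^2\big).
\]

\emph{Step 3: averaging the rounds.} Proposition \ref{prop-lift}(b) gives $R^e(b_i)-R^e(\beta^*)\le X-\mu_e\tr W$. Using $0\le\tr W\le r_0^2$ and $\|u\|^2\le4\|v_{i-1}\|^2$, we obtain
\[
R^e(b_i)-R^e(\beta^*)\le r_0^2(2\gamma-\mu_e)_++\frac{32\lambda_1^2\bar s}\gamma+\frac2N+\frac\gamma4\Big(\frac12\|v_{i-1}\|^2-\|v_i\|^2\Big).
\]
Multiply by $2^i$ and sum over $i$. The last terms telescope to at most $\gamma\|v_0\|^2/4\le r_0^2/4$. Divide by $\sum_i2^i\ge N$ and use the convexity of $R^e$. The result follows because $\lambda_1^2\bar s=\lambda^2\{\phi(\bar s)+L/N\}$. \qed

\section{Proofs of the lower bounds}

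Label the training environments $1,\dots,K$ and the test environment $0$. In all models below, $x^e\sim\mathcal N(0,\Sigma^e)$, and $y^e$ is a linear function of $x^e$ plus independent $\mathcal N(0,1)$ noise.

\subsection{Proof of Theorem \ref{thm-lower}}

We use two standard facts. The first is Birg\'e's lemma \citep[Corollary 2.18]{Massart}. Suppose that $J\ge2$ laws $P_1,\dots,P_J$ have pairwise Kullback--Leibler divergences at most $(\log J)/2$. Then any disjoint events $E_1,\dots,E_J$ satisfy $\min_iP_i(E_i)\le2\rme/(2\rme+1)<6/7$.

The second is the Gilbert--Varshamov bound. For $q\ge2$ and $k\ge1$, there is a set $\mathcal W\subseteq[q]^k$ with pairwise Hamming distances above $k/4$ and $\log|\mathcal W|\ge(k\log q)/6$. Indeed, the balls of radius $k/4$ around a maximal such set cover $[q]^k$. By Chernoff's bound, each ball contains at most a fraction $q^{-k/6}$ of the points.

In both families below, $\Sigma^0$ is common to all models and $\E[y^0\mid x^0]=(x^0)^\top\beta^*$. Hence $r(f)\ge\E[\{f(x^0)-(x^0)^\top\beta^*\}^2]$ for every $f$. Suppose that the benchmarks of distinct models have squared $\Sigma^0$-distance at least $4v$. Then the events $\{r(\hat f)<v\}$, computed in the different models, are disjoint. If the divergence condition holds, some model therefore has $\P\{r(\hat f)\ge v\}\ge1/7$. It suffices to obtain each of the two terms of $\psi_\mu$ in this way.

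\emph{The term $\phi(s)$.} Let all environments be identical, with $\Sigma^e=I$. Then $[p]$ is the only maximal invariant set, every feature is an anchor for it, and Condition \ref{cond-div} is vacuous. Take $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ features. For $\sigma\in\mathcal W\subseteq[q]^s$, let the regression vector equal $a$ at position $\sigma_j$ of block $j$ and zero elsewhere, where $a^2=(\log q)/(12N)$. Then $sa^2\le1/12$, so Condition \ref{cond-model} holds. The divergences are at most $Nsa^2\le(\log|\mathcal W|)/2$. The squared distances are at least $sa^2/2\ge c\phi(s)$.

\emph{The second term in (a).} Let $k=s\wedge\lfloor\log_2m\rfloor$, so that $1\le k\le N$. Put
\[
\epsilon=\max\Big\{\mu,\frac12\sqrt{\frac kN}\Big\}\le\frac12,\qquad a=\frac1{6\epsilon\sqrt N},
\]
which gives $ka^2\le1/9$. Label $2k$ of the features as $(j,1)$ and $(j,2)$ for $j\in[k]$. Let $\Theta_0$ be the adjacency matrix of the matching that joins $(j,1)$ to $(j,2)$. With $\Theta=\Theta_0$ and $\delta=1/2$, set
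\[
\Sigma^0=I+(1-\epsilon)\Theta_0,\qquad \Sigma^e=I+(-1)^e\delta\Theta\quad(1\le e\le K).
\]
For $\sigma\in\mathcal W\subseteq\{1,2\}^k$, let $\beta_\sigma$ equal $a$ at the features $(j,\sigma_j)$ and zero elsewhere. Put $M_\sigma=\Sigma^0\beta_\sigma$. This vector equals $a$ at $(j,\sigma_j)$, equals $(1-\epsilon)a$ at $(j,3-\sigma_j)$, and vanishes elsewhere. In environment $e$, use the regression vector $(\Sigma^e)^{-1}M_\sigma$. Then $M^e=M_\sigma$ for all $e$, and the test regression vector is $\beta_\sigma$.

The invariant sets are exactly the sets that contain no edge of $\Theta$. There are $2^k\le m$ maximal ones. Each invariant $S$ has $\Sigma_{S,S}=I$ and $Q(\beta^S)=-\|\Pi_SM_\sigma\|^2$. It follows that $\beta^*=\beta_\sigma$.

Each sign $(-1)^e$ occurs in at least a third of the training environments, so every edge of $\Theta$ has variability at least $8\delta^2/9\ge\rho$. The training eigenvalues lie in $[1/2,3/2]$, and $\Lambda_{\min}(\Sigma^0)=\epsilon\ge\mu$. The training responses have variance at most $1+2\|M_\sigma\|^2<3/2$. So these models belong to $\Xi(s,m,\mu,\rho)$.

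The divergence between the training samples of two models is at most
\[
N\|M_\sigma-M_{\sigma'}\|^2\le2Nka^2\epsilon^2=k/18\le(\log|\mathcal W|)/2.
\]
Each $j$ with $\sigma_j\ne\sigma'_j$ contributes $2a^2\epsilon$ to $(\beta_\sigma-\beta_{\sigma'})^\top\Sigma^0(\beta_\sigma-\beta_{\sigma'})$. The squared distances are therefore at least
\[
\frac{ka^2\epsilon}2=\frac k{72N\epsilon}=\frac1{72}\min\Big\{2\sqrt{\frac kN},\ \frac k{\mu N}\Big\}.
\]
This proves (a).

\emph{The second term in (b).} Use the same construction with
\[
k=\big\lfloor\min\{s,\ \log_2(p/2),\ \log_4(1/(18\rho))\}\big\rfloor.
\]
Then $k\ge1$, $k\ge c\min\{s,\log p,\log(1/\rho)\}$ and $2k+2^k\le p$. Label $2^k$ further features by the elements $\tau\in\{1,2\}^k$. Obtain $\Theta$ from $\Theta_0$ by joining these features to one another, and by joining $\tau$ to $(j,3-\tau_j)$ for every $j$. Take $\delta=2^{-k-2}$, and keep the definitions of $\Sigma^0$ and $M_\sigma$.

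The degrees in $\Theta$ are at most $2^{k+1}$, so $\|\delta\Theta\|_{\rm op}\le1/2$. Also, $8\delta^2/9=4^{-k}/18\ge\rho$. The preceding bounds and the identity $\beta^*=\beta_\sigma$ therefore remain valid. The closed neighbourhood of the feature $\sigma$ in $G$ consists of $\sigma$ itself, the features $(j,\sigma_j)$ and the unlabelled features. This set is a clique containing $\supp(\beta_\sigma)$, and $\sigma$ is an anchor for it. This proves (b).

\emph{Part (c).} Take the families constructed for $\mu=0$, and replace the test environment by a copy of a training environment. Now all eigenvalues are at least $1/2\ge\mu$. The law of the data, the graph $G$ and the function $\Delta$ are unchanged. By Proposition \ref{prop-lift}(a), an invariant linear rule has the same loss as before. Every other rule now has infinite loss, so the lower bounds for $\mu=0$ persist. \qed

\subsection{Proof of Theorem \ref{thm-div}}

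We use the second-moment method for a mixture over random signs, as in signal detection \citep{Baraud}. Let $\Sigma^e=I$ throughout. Put $u=\min(1,\rho_L)/4$ and $\theta=\sqrt{u/2}$.

In the null model, the regression function is $x_1/2$ in every environment, and this is also the benchmark. For the alternatives, form $K'=\lfloor K/2\rfloor$ pairs of training environments and choose a sign $\sigma_i$ for each pair. The coefficients of $x_1$ in pair $i$ are $1/2+\sigma_i\theta$ and $1/2-\sigma_i\theta$. An unpaired training environment has coefficient $1/2$, and the test environment has coefficient $0$. In each alternative, the only maximal invariant set is $[p]\setminus\{1\}$, the benchmark is zero, and $D_{01}\ge2\theta^2/3=u/3\ge\rho$. All these models belong to $\Xi(1,1,1,\rho)$.

Let $P_0$ be the null law of the data, and let $\bar P$ be the uniform mixture of the alternatives. For one observation, the product of the likelihood ratios for coefficient shifts $\vartheta$ and $\vartheta'$ has null expectation $\E\rme^{\vartheta\vartheta'x_1^2}=(1-2\vartheta\vartheta')^{-1/2}$. Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we get
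\[
\E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=\Big\{\frac{(1-u)^{-n}+(1+u)^{-n}}2\Big\}^{K'}\le\{\rme^{nu^2}\cosh(nu)\}^{K/2}\le\exp\{K\min(n^2u^2,nu)\}.
\]
If $L\le K$, then $nu\le\sqrt{L/K}/2$. If $L>K$, then $nu\le L/(2K)$. In both cases the second moment is at most $\rme^{L/2}$.

Let $E$ be the event that the $L^2$ norm of $\hat f$ under $\mathcal N(0,I)$ is less than $1/4$. The test environment shows that $r(\hat f)\ge1/16$ on $E$ in the null model, and on $E^c$ in every alternative. If $\bar P(E)\le1/2$, some alternative gives $E^c$ probability at least $1/2$. Otherwise, the Cauchy--Schwarz inequality gives $P_0(E)\ge\bar P(E)^2\rme^{-L/2}\ge\rme^{-L/2}/4$. \qed

\end{document}
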